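# ALMOST SURE RATES FOR THE BOOTSTRAP AND THE POISSONIZED BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

Efron's bootstrap of the empirical process converges weakly for almost every sample exactly when the indexing class $\mathcal F$ is $P$-Donsker and its centered envelope is square integrable (Giné and Zinn (1990)). Theorem 3 of Klaassen and Wellner (1992) adds a third equivalent statement, the convergence of the Poissonized bootstrap. These results say nothing about speed. We prove a version of the three-way equivalence with rates, in which only constant factors are lost.

Errors are measured in the Wasserstein distance of the supremum norm. The rate $r_n$ may be any positive nonincreasing sequence such that $n^\alpha r_n$ is nondecreasing for some $\alpha<1/2$. We assume that $\mathcal F$ is preGaussian and image admissible Suslin (for instance countable), has bounded means and a finite envelope, and contains the constant $1$. There is no entropy condition and no moment condition on the envelope. Theorem 2 then says:

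(i) Efron's bootstrap converges almost surely at the rate $r_n$ if and only if the Poissonized bootstrap does, and if and only if the Brownian bridge with the empirical covariance does.

(ii) These statements are also equivalent to the same rate for any one bootstrap with iid standardized multipliers having more than $2/(1-2\alpha)$ moments.

(iii) Each of them forces the rate $r_n$ in the central limit theorem itself.

An example shows that the converse of (iii) is false. So, once rates are involved, the place of the central limit theorem in the equivalence is taken by a statement about covariances. With $o(1)$ in place of $O(r_n)$, our statements are equivalent to those of Klaassen and Wellner. The main tool is a two-sided multiplier inequality for the Wasserstein distance (theorem 1), valid for every fixed data set.

## 1. The transport distance and Poissonization

Let $X_1,X_2,\ldots$ be iid $P$, with empirical measure $\mathbb P_n$ and empirical process $\mathbb X_n=\sqrt n(\mathbb P_n-P)$. Let $\mathcal F\subset L_2(P)$ have envelope $F$, and write $\|\cdot\|$ for the norm of $l^\infty(\mathcal F)$. The $Q$-Brownian bridge is denoted by $G_Q$. The $P$-Brownian motion is $Z_P=G_P+ZP$, with $Z$ an independent standard normal variable. We assume throughout that

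$$\mathcal F\text{ is image admissible Suslin and }G_P\text{-preGaussian},\quad 1\in\mathcal F,\quad \|P\|<\infty,\quad F(X_1)<\infty\text{ a.s.}\tag{1}$$

Put $G=G_P$ and $\gamma=E\|G\|<\infty$. When $G$ is added to another process, the two are independent.

For processes $U,V$ indexed by $\mathcal F$ define

$$W(U,V)=\sup_{\mathcal G}\ \inf E\max_{f\in\mathcal G}|U(f)-V(f)|,$$

where $\mathcal G$ runs over the finite subclasses of $\mathcal F$ and the infimum is over all couplings. If $\mathcal F$ is countable, or both laws are tight in $l^\infty(\mathcal F)$, this is the usual distance $\inf E\|U-V\|$: take a weak limit of optimal couplings along a countable norming subclass.

The distance $W$ satisfies the triangle inequality, is homogeneous, and is jointly convex in the two laws. It does not increase when the same independent process is added to both arguments. Also $W(sG,tG)\le|s-t|\gamma$.

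The constants in sections 1 and 2 do not depend on $\mathcal F$. It therefore suffices to prove the inequalities there for finite $\mathcal F$, and we do so without further mention.

**Definition 1.** Fix $0\le\alpha<1/2$ and put $\theta=1/2-\alpha$. A positive sequence $r_n$ is an *$\alpha$-rate* if $r_n$ is nonincreasing and $n^\alpha r_n$ is nondecreasing.

We normalize by $r_1=1$, interpolate $\log r$ linearly in $\log n$, and set $r_t=1$ for $t\le1$. Put $b(t)=\sqrt t\,r_t$. Then $b(1)=1$ and

$$\sqrt p\,b(t)\le b(pt)\le p^\theta b(t),\qquad 0\le p\le1,\ t\ge0.\tag{2}$$

In particular $b(s)\le(1+s/t)b(t)$ and $b(t)\ge\min(1,\sqrt t)$. Hence a binomial or Poisson variable $N$ with mean $\lambda$ satisfies

$$Eb(N)\le2b(\lambda),\qquad E|\sqrt N-\sqrt\lambda|\le\min(1,2\sqrt\lambda)\le2b(\lambda).\tag{3}$$

Let $S_m$ be the sum of $m$ iid processes with integrable norm, and let $N_\lambda\sim Poisson(\lambda)$ be independent of them. Write

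$$e(m)=W(S_m,\sqrt m\,G),\qquad e^*(j)=\max_{m\le j}e(m),\qquad w(\lambda)=W(S_{N_\lambda},\sqrt\lambda\,G).$$

Since $e$ is subadditive,

$$e(m)\le(1+m/j)\,e^*(j),\qquad m\ge0,\ j\ge1.\tag{4}$$

**Proposition 1.** There is a constant $C$ depending only on $\alpha$ such that

$$\max_{1\le m\le n}\frac{e(m)}{b(m)}\le C\Big\{\gamma+\sup_{0<\lambda\le n}\frac{w(\lambda)}{b(\lambda)}\Big\}.\tag{5}$$

Moreover, for integers $j$ with $\sqrt n\le j\le n$,

$$W(S_n,S_{N_n})\le6e^*(j)+\gamma\sqrt{n/j}.\tag{6}$$

**Proof.** Fix $m\le n$. Let $N=N_{m/2}$ and $R=\min\{(m-N)^+,\lfloor3m/4\rfloor\}$. Then

$$|N+R-m|\le1+(|N-m/2|-m/4)^+\le1+(N-m/2)^2/m.$$

So $E|N+R-m|\le3/2$ and $E|\sqrt R-\sqrt{m/2}|\le E|R-m/2|/\sqrt{m/2}\le4$. Passing successively through

$$S_m,\qquad S_{N+R},\qquad S_N+\sqrt R\,G,\qquad S_N+\sqrt{m/2}\,G,\qquad\sqrt m\,G$$

gives

$$e(m)\le\tfrac32E\|S_1\|+e^*(\lfloor3m/4\rfloor)+4\gamma+w(m/2).\tag{a}$$

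Also $E\|S_1\|\le3E\|S_{N_1}\|\le3(w(1)+\gamma)$. Let $x$ be the left side of (5) and $y$ the expression in braces. Dividing (a) by $b(m)\ge1$ and using (2), we get $x\le(3/4)^\theta x+Cy$. This proves (5).

For (6), condition on $N=N_n$ and put $a=\min(N,n-j)$. Keep the first $a$ summands of both $S_n$ and $S_N$. Replace the others by $\sqrt{n-a}\,G$ and $\sqrt{N-a}\,G$ respectively. Since $n-a\ge j$,

$$W(S_n,S_N)\le E\{e(n-a)+e(N-a)+\gamma|N-n|/\sqrt j\}.$$

Both $n-a$ and $N-a$ are at most $j+|N-n|$, and $E|N-n|\le\sqrt n\le j$. Now apply (4). □

**Remarks:** Klaassen and Wellner (1992) compare fixed and Poisson sample sizes by letting the two sums share as many terms as possible. That leaves about $\sqrt n$ unmatched terms and gives the error $n^{-1/4}$ of their proposition 1. In (6) more terms are left unmatched, and they are compared through $G$. This is what lets us pass the rate $n^{-1/4}$.

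## 2. A multiplier inequality for the transport distance

In this section $z_1,\ldots,z_n$ are fixed elements of $l^\infty(\mathcal F)$. A *multiplier* is a real random variable $\xi$ with mean $0$, variance $1$, and $\|\xi\|_q<\infty$ for some $q>1/\theta=2/(1-2\alpha)$. The letter $\epsilon$ denotes a Rademacher variable.

For $I\subset[n]=\{1,\ldots,n\}$ and $t\ge0$, with $\xi_i$ iid copies of $\xi$, define

$$\Psi_t^\xi(I)=W\Big(\sum_{i\in I}\xi_iz_i+\sqrt t\,G,\ \sqrt{t+|I|}\,G\Big),\qquad T^\xi(I)=\Psi_0^\xi(I).$$

Then $\Psi_t^\xi(I)$ is nonincreasing in $t$. For disjoint $I,J$, comparison with $\sum_{i\in J}\xi_iz_i+\sqrt{t+|I|}\,G$ shows that

$$|\Psi_t^\xi(I\cup J)-\Psi^\xi_{t+|I|}(J)|\le\Psi_t^\xi(I).\tag{1}$$

In particular each $\Psi^\xi_t$ is subadditive on disjoint sets. Let $\bar\Psi_t^\xi(k)$ and $\bar T^\xi(k)$ be the averages over all $I\subset[n]$ with $|I|=k$, and put

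$$D_n^\xi=\gamma+\max_{1\le k\le n}\frac{\bar T^\xi(k)}{b(k)}<\infty.$$

**Theorem 1.** For every multiplier $\xi$ there is a constant $C$, depending only on $\alpha$ and the law of $\xi$, such that

$$C^{-1}D_n^\epsilon\le D_n^\xi\le CD_n^\epsilon.$$

The proof builds one multiplier from another by a sequence of fair bets. We call a pair $(\mu,\zeta)$ a *$\xi$-transform* if it has the form

$$\mu=\mu(\chi),\qquad\zeta=\sum_{j\ge1}\sigma_j\xi_j,\qquad\sigma_j=\sigma_j(\chi,\xi_1,\ldots,\xi_{j-1})\ge0.$$

Here $\chi$ is a random vector independent of the iid sequence $(\xi_j)$, and $\mu$ is integrable. Each *stake* $\sigma_j$ takes countably many values, and $\sum_jE\sigma_j^2=\|\zeta\|_2^2<\infty$.

For any pair $(\mu,\zeta)$ with iid copies $(\mu_i,\zeta_i)$, let $\Delta_m(\mu,\zeta)$ be the average, over $|I|=m$, of

$$W\Big(\sum_{i\in I}(\mu_i+\zeta_i)z_i,\ \sum_{i\in I}\mu_iz_i+\|\zeta\|_2\sqrt m\,G\Big).$$

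**Lemma 1.** If $(\mu,\zeta)$ is a $\xi$-transform and $p_{js}=Pr(\sigma_j=s)$, then

$$\Delta_m(\mu,\zeta)\le2D_n^\xi\sum_j\sum_{s>0}s\,b(mp_{js}),\qquad m\le n.$$

**Proof.** Fix $I$ and draw iid copies $\chi_i$, $i\in I$. We construct the bets in stages. At stage $j$ the stakes $\sigma_{ij}$ are known, and so are the disjoint sets $I_{js}=\{i\in I:\sigma_{ij}=s\}$.

Given the past, and independently for each $s>0$, draw iid variables $(\xi_{ij})_{i\in I_{js}}$ together with a copy $G_{js}$ of $G$. Couple them so that

$$E\Big(\Big\|\sum_{i\in I_{js}}\xi_{ij}z_i-\sqrt{|I_{js}|}\,G_{js}\Big\|\ \Big|\ \text{past}\Big)=T^\xi(I_{js}).$$

Draw the remaining $\xi_{ij}$ independently.

At each stage, $(\xi_{ij})_{i\in I}$ is iid and independent of the past. The same is true of $(G_{js})_s$. Thus the $(\mu_i,\zeta_i)$ have the required joint law, and the $G_{js}$ are iid and independent of the $\chi_i$. Therefore $\sum_{j,s}s\sqrt{mp_{js}}\,G_{js}$ is a copy of $\|\zeta\|_2\sqrt m\,G$ independent of the $\mu_i$. Its expected distance from $\sum_{i\in I}\zeta_iz_i$ is at most

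$$\sum_{j,s}s\,E\Big\{T^\xi(I_{js})+\gamma\Big|\sqrt{|I_{js}|}-\sqrt{mp_{js}}\Big|\Big\}.$$

When $I$ is chosen uniformly, $|I_{js}|$ is binomial with mean $mp_{js}$, and $I_{js}$ is uniform given its size. The result follows from (1.3). □

The next two lemmas use the fact that a centered law on $\mathbb R$ is a mixture of centered laws on two-point sets $\{-a,a'\}$, $a,a'\ge0$. The mixing measure can be chosen to depend measurably on the law (Kallenberg (2002), lemma 14.4).

**Lemma 2.** Suppose that $E|\mu|<\infty$, $E(\zeta|\mu)=0$, and $\|\zeta\|_q\le Q$ with $q>1/\theta$. Then $(\mu,\zeta)$ has the law of an $\epsilon$-transform with

$$\sum_jE\sigma_j\le30\|\zeta\|_2.\tag{2}$$

Moreover, with $C,\kappa>0$ depending only on $\alpha,q,Q$,

$$\Delta_m(\mu,\zeta)\le C\|\zeta\|_2^\kappa\,D_n^\epsilon\,b(m),\qquad m\le n.\tag{3}$$

**Proof.** Choose $\chi=(\mu,a,a')$ so that, given $\chi$, the law of $\zeta$ is the centered law on $\{-a,a'\}$. Start from $M_0=0$ and set $M_j=M_{j-1}+\sigma_j\epsilon_j$. Here $\sigma_j$ is the largest number $2^l$, $l\in\mathbb Z$, not exceeding the distance from $M_{j-1}$ to $\{-a,a'\}$. If that distance is zero, put $\sigma_j=0$.

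Let $\phi(x)=\sqrt{(x+a)(a'-x)}$. If the stake at $x$ is $s>0$, write $s/(x+a)=\sin u$ and $s/(a'-x)=\sin v$ with $u,v\in(0,\pi/2]$. Then $\max(u,v)\ge\pi/6$. Since $\sqrt{1\pm\sin u}=\cos(u/2)\pm\sin(u/2)$,

$$\frac{\phi(x+s)+\phi(x-s)}{2\phi(x)}=\cos\frac{u+v}2\le\rho\equiv\cos\frac\pi{12}.$$

Consequently

$$E\sigma_j\le E\phi(M_{j-1})\le\rho^{j-1}E\sqrt{aa'}\le\rho^{j-1}\|\zeta\|_2\equiv x_j,$$

which gives (2). Given $\chi$, the martingale $M_j$ is bounded and converges to a point of $\{-a,a'\}$. Hence $(\mu,M_\infty)$ has the law of $(\mu,\zeta)$. Also $\|\sigma_j\|_q=\|M_j-M_{j-1}\|_q\le2Q$. Thus

$$p_{js}\le\min\{x_j/s,\ (2Q/s)^q\}.$$

Choose $0<\tau<1$ with $q\theta(1-\tau)>1$. For $s\le1$ use $p_{js}\le x_j/s$. For $s>1$ use $p_{js}\le x_j^\tau(2Q/s)^{q(1-\tau)}$. Summing over powers of two, and using $x_j\le Q$, gives $\sum_ss\,p_{js}^\theta\le Cx_j^{\tau\theta}$. Lemma 1 and (1.2) now yield (3) with $\kappa=\tau\theta$. □

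A Rademacher variable cannot in general be produced by betting on $\xi$, because the bets may overshoot. The following substitute is enough.

**Lemma 3.** Let $\xi$ be a multiplier in $L_q$, $q>1/\theta$, and let $0<\delta<1$. There are an integer $K$, a $\xi$-transform $(0,\mu)$ with $\mu=\sum_{j\le K}\sigma_j\xi_j$ and $\sigma_j\le1$, and variables $\zeta,\zeta'$ such that

$$\mu+\zeta\stackrel d=\epsilon+\zeta',\qquad E(\zeta|\mu)=E(\zeta'|\epsilon)=0.$$

Both $\zeta$ and $\zeta'$ have $L_2$ norm at most $\delta$ and $L_q$ norm at most $3$.

**Proof.** For small $h>0$ put $K=\lfloor h^{-1-q/2}\rfloor$. Since $q>2$, we have $Kh^2\to\infty$ and $Kh^q\to0$ as $h\to0$. Let $\tau$ be the first $j$ with $h|\xi_1+\cdots+\xi_j|\ge1$, and take $\sigma_j=h1_{[\tau\ge j]}$. Then $|\mu|\le1+h\max_{j\le K}|\xi_j|$, and the last term tends to zero in $L_q$. Moreover

$$Pr(\tau>K)\le E(\tau\wedge K)/K=E\mu^2/(Kh^2)\to0.$$

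Put $\mu'=\mu$ if $|\mu|\ge1$. Otherwise let $\mu'=\pm1$ with conditional mean $\mu$. Then $\zeta=\mu'-\mu$ satisfies $|\zeta|\le2\cdot1_{[\tau>K]}$. Also $|\mu'|\ge1$ and $\|\mu'\|_q\to1$.

The law of $\mu'$ is a mixture of centered laws on sets $\{-a,a'\}$ with $a,a'\ge1$. Take $\epsilon$ independent of $(a,a')$, and choose a point of $\{-a,a'\}$ with conditional mean $\epsilon$. Call this point $\epsilon+\zeta'$. It has mean zero given $(a,a')$, so it has the law of $\mu'$. Finally $E\zeta'^2=E\mu'^2-1\to0$ and $\|\zeta'\|_q\le\|\mu'\|_q+1$. □

**Proof of theorem 1.** The upper bound is (3) with $(\mu,\zeta)=(0,\xi)$.

For the lower bound take $\mu,\zeta,\zeta'$ from lemma 3, and put $v=\|\zeta'\|_2\le1$. For $|I|=m$ pass successively through

$$\sum_I\epsilon_iz_i+v\sqrt m\,G,\qquad\sum_I(\epsilon_i+\zeta_i')z_i\stackrel d=\sum_I(\mu_i+\zeta_i)z_i,$$

$$\sum_I\mu_iz_i+\|\zeta\|_2\sqrt m\,G,\qquad\sqrt{(1+v^2)m}\,G.$$

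The last step uses $\|\mu\|_2^2+\|\zeta\|_2^2=1+v^2$. Apply (3) to the first two steps and lemma 1 to the third. This gives

$$\bar\Psi_m^\epsilon(m)\le\bar\Psi_{v^2m}^\epsilon(m)\le(2C\delta^\kappa D_n^\epsilon+2KD_n^\xi)\,b(m),\tag{a}$$

where $C$ does not depend on $\delta$.

It remains to remove the added Gaussian term. For $2\le k\le n$ let $m=\lfloor k/2\rfloor$, so that $m\le k-m\le2k/3$. By (1), (a) and (1.2),

$$\bar T^\epsilon(k)\le\bar T^\epsilon(k-m)+\bar\Psi_m^\epsilon(m)\le\big\{((2/3)^\theta+2C\delta^\kappa)D_n^\epsilon+2KD_n^\xi\big\}b(k).$$

For $k=1$ use

$$T^\epsilon(\{i\})\le\|z_i\|+\gamma\le(T^\xi(\{i\})+\gamma)/E|\xi|+\gamma.$$

Fix $\delta$ so that $c\equiv(2/3)^\theta+2C\delta^\kappa<1$. Then $D_n^\epsilon\le cD_n^\epsilon+C'D_n^\xi$. Since $D_n^\epsilon$ is finite, the lower bound follows. □

We next pass from multipliers to resampling.

**Proposition 2.** Let $\bar z=n^{-1}\sum_{i\le n}z_i$, and let $S_m$ be the sum of $m$ draws with replacement from $z_1-\bar z,\ldots,z_n-\bar z$. Then, with $C$ depending only on $\alpha$,

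$$W(S_m,\sqrt m\,G)\le C(D_n^\epsilon+\|\bar z\|/r_n)\,b(m),\qquad m\le n.$$

**Proof.** For $0<p\le1$ let $u(p)=W(\sum_{i\le n}(Y_i-p)z_i,\sqrt{np}\,G)$, with $Y_i$ iid $Poisson(p)$. For $p>1/2$, (3) and (1.2) give $u(p)\le CD_n^\epsilon b(np)$.

For $p\le1/2$, thinning a variable $Y'\sim Poisson(2p)$ shows that

$$2(Y_1-p)\stackrel d=(Y'-2p)+\sum_{j\ge1}1_{[Y'\ge j]}\epsilon_j.$$

Since $Pr(Y'\ge j)\le2p/j!$, lemma 1 with $\chi=Y'$ and $m=n$ yields

$$2u(p)\le u(2p)+2D_n^\epsilon\sum_jb(2np/j!)\le u(2p)+CD_n^\epsilon b(np).$$

Thus $u(p)/b(np)\le2^{-1/2}u(2p)/b(2np)+CD_n^\epsilon$. By iteration, $u(p)\le C'D_n^\epsilon b(np)$ for all $p\le1$.

With $\lambda=np$ and $N_\lambda=\sum Y_i$ we may write $S_{N_\lambda}=\sum_i(Y_i-p)z_i-(N_\lambda-\lambda)\bar z$. Hence $w(\lambda)\le u(p)+\sqrt\lambda\|\bar z\|$. Since $\sqrt\lambda\le b(\lambda)/r_n$ for $\lambda\le n$, the result follows from (1.5). □

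To avoid moment assumptions in section 3, we also need to control the effect of a single large observation. For $z\in l^\infty(\mathcal F)$ put

$$\psi_t(z)=W(\xi z+\sqrt t\,G,\ \sqrt t\,G).$$

This is nonincreasing in $t$.

**Lemma 4.** For $0<k\le N$ we have $\psi_k(z)\le C\sqrt{N/k}\,\psi_N(z)$, where $C$ depends only on the law of the multiplier $\xi$.

**Proof.** Put $V=\sqrt k\,G$, $s_0=\sqrt{k/N}$ and $\omega_\xi(s)=W(s\xi z+V,V)$. By homogeneity,

$$\omega_\xi(s)=s\psi_{k/s^2}(z)\le s\psi_N(z),\qquad0<s\le s_0.\tag{a}$$

For a $\xi$-transform $(\mu,\zeta)$, remove one bet at a time, conditionally on the past. This gives

$$W((\mu+\zeta)z+V,\ \mu z+V)\le\sum_jE\omega_\xi(\sigma_j).\tag{b}$$

The same holds with $\epsilon$ in place of $\xi$.

Simple random walk reaches $\pm2$ in four steps on average, so (b) implies $\omega_\epsilon(2s)\le4\omega_\epsilon(s)$. Put

$$d=\sup_{0<s\le s_0}\omega_\epsilon(s)/s\le\|z\|.$$

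It follows that $\omega_\epsilon(s)\le d(s+2s^2/s_0)$ for all $s\ge0$. For a pair as in lemma 2, (b) and (2) therefore give

$$W(s(\mu+\zeta)z+V,\ s\mu z+V)\le d\big(30s\|\zeta\|_2+2s^2\|\zeta\|_2^2/s_0\big).\tag{c}$$

Now use lemma 3 with $\delta=1/128$. Apply (c) to $(\epsilon,\zeta')$ and to $(\mu,\zeta)$, and apply (a) and (b) to $s\mu$. For $s\le s_0$ we obtain

$$\omega_\epsilon(s)\le64\delta\,ds+Ks\psi_N(z).$$

Hence $d\le2K\psi_N(z)$. Finally (c) with $s=1$ and $(\mu,\zeta)=(0,\xi)$ gives $\psi_k(z)\le32d/s_0$. □

**Remarks:** The proofs use only that $G$ is a centered Gaussian process with $\gamma<\infty$. For $G=0$, theorem 1 becomes a multiplier inequality of the familiar kind; see Giné and Zinn (1984), lemma 2.9, Ledoux and Talagrand (1986), and, for general growth rates, Han and Wellner (2019). There the lower bound comes from Jensen's inequality, which does not apply to the distance from a nonzero Gaussian process.

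Lemma 1 is a discrete relative of the martingale embedding method of Eldan, Mikulincer and Zhai (2020). The reduction to two-point laws is Skorokhod's. Smoothing with a Gaussian part of the sum goes back to Lindeberg and Bergström. Lemma 4 is in the spirit of the comparison theorems of Shapiro (1968).

## 3. Rates for the bootstrap empirical process

From now on $z_i=\delta_{X_i}-P$ and $\bar z_n=\mathbb P_n-P$. Let $X_1^\#,X_2^\#,\ldots$ be iid $\mathbb P_n$, and let $S_m=\sum_{i\le m}(\delta_{X_i^\#}-\mathbb P_n)$. We consider

$$\mathbb X_{n,m}^\#=m^{-1/2}S_m,\qquad\mathbb X_n^\#=\mathbb X_{n,n}^\#\qquad\text{(Efron's bootstrap)},$$

$$\mathbb Z_n^\#=n^{-1/2}\Big(\sum_{i\le N_n}\delta_{X_i^\#}-n\mathbb P_n\Big)\qquad\text{(the Poissonized bootstrap)},$$

$$\mathbb Y_n^\xi=n^{-1/2}\sum_{i\le n}\xi_iz_i\qquad\text{(the multiplier bootstrap)}.$$

Distances involving these processes, or $G_{\mathbb P_n}$, refer to their conditional laws given the data. For example $T^\xi([n])=\sqrt n\,W(\mathbb Y_n^\xi,G)$.

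On a finite subclass, each such distance is a continuous function of the values $f(X_i)$ and of the means and covariances. Its supremum over finite subclasses is therefore universally measurable by the Suslin assumption (Dudley (1984), section 10.3).

Let $g$ be standard normal and let $\eta=N_1-1$. Then

$$\mathbb Y_n^\eta\stackrel d=\mathbb Z_n^\#-\mathbb Z_n^\#(1)P=n^{-1/2}\{S_{N_n}+(N_n-n)\bar z_n\},\qquad G_{\mathbb P_n}\stackrel d=n^{-1/2}\sum_{i\le n}g_i(z_i-\bar z_n).\tag{1}$$

Consequently

$$W(\mathbb Y_n^\eta,n^{-1/2}S_{N_n})\le\|\bar z_n\|,\qquad W(\mathbb Y_n^g,G_{\mathbb P_n})\le\|\bar z_n\|.\tag{2}$$

**Theorem 2.** Suppose that (1.1) holds and that $r_n$ is an $\alpha$-rate, $0\le\alpha<1/2$. The following are equivalent:

A. $W(G_{\mathbb P_n},G_P)=O(r_n)$ a.s.

B. $W(\mathbb Z_n^\#,Z_P)=O(r_n)$ a.s.

C. $W(\mathbb X_n^\#,G_P)=O(r_n)$ a.s.

D. $W(\mathbb Y_n^\xi,G_P)=O(r_n)$ a.s. for some, and then for every, $\xi$ with mean $0$, variance $1$, and a finite moment of order greater than $2/(1-2\alpha)$.

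E. $\sup_n\max_{1\le m\le n}W(\mathbb X_{n,m}^\#,G_P)/r_m<\infty$ a.s.

They imply that $P(F^2)<\infty$ and

$$W(\mathbb X_n,G_P)=O(r_n),\tag{3}$$

where $\mathbb X_n$ has its unconditional law. Statements A to D are also equivalent with $o(r_n)$ in place of $O(r_n)$.

Theorem 1 concerns averages over all subsamples, whereas D concerns only initial segments of the data. The next result connects the two.

**Proposition 3.** If $T^\xi([n])=O(b(n))$ a.s. for a multiplier $\xi$, then $\sup_nD_n^\xi<\infty$ a.s. and $\sup_nED_n^\xi<\infty$.

**Proof.** We drop the superscript $\xi$. Note that $|\Psi_t(\{i\})-\psi_t(z_i)|\le\gamma$. By (2.1), the two sequences

$$\max_{j\le2^l}\Psi_{2^l}(\{2^l+1,\ldots,2^l+j\})/b(2^l),\quad l\ge0,\qquad\text{and}\qquad\psi_n(z_{n+1})/b(n),\quad n\ge1,$$

are a.s. bounded. Each consists of independent variables. The zero-one law and the second Borel-Cantelli lemma give a constant $M$ such that

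$$\sum_lp_l<\infty,\qquad\sum_nPr(\psi_n(z_1)>Mb(n))<\infty,\tag{a}$$

where $p_l=Pr(\max_{j\le2^l}\Psi_{2^l}([j])>Mb(2^l))$. By enlarging $M$ we may assume that all $p_l\le1/2$. Constants below may depend on $M$ and $\gamma$.

Let $\nu_i$ be the least $n\ge1$ with $\psi_n(z_i)\le Mb(n)$. Since $\psi_n/b(n)$ is nonincreasing, (a) gives $E\nu_1<\infty$. If $k<\nu_i$, then lemma 4 and (1.2) give

$$\psi_k(z_i)\le CM\sqrt{\nu_i/k}\;b(\nu_i)\le CM(\nu_i/k)\,b(k).$$

So for all $k\ge1$,

$$\Psi_k(\{i\})\le C(1+\nu_i/k)\,b(k).\tag{b}$$

Fix $k=2^l$ and cut $[k]$ into consecutive blocks. Close a block at the first index at which its value of $\Psi_k$ exceeds $Mb(k)$. Let $R_l$ be the number of closed blocks. The closing indices are stopping times, so $Pr(R_l\ge j)\le p_l^j$. Therefore $R=\sum_lR_l$ has mean at most $2\sum_lp_l<\infty$.

Remove the last point of each closed block. This leaves at most $R_l+1$ pieces, each with $\Psi_k\le Mb(k)$. Subadditivity and (b) give

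$$\Psi_k([k])\le C\Big(1+R+k^{-1}\sum_{i\le k}\nu_i\Big)b(k).\tag{c}$$

Let $\mathbf S_n$ be the $\sigma$-field of events invariant under permutations of $X_1,\ldots,X_n$, and put $H_n=E(1+R+\nu_1|\mathbf S_n)$. Conditioning (c) on $\mathbf S_n$ gives $\bar\Psi_k(k)\le CH_nb(k)$ for $k=2^l\le n$.

By (2.1), $\bar T(2k)\le\bar T(k)+\bar\Psi_k(k)$ when $2k\le n$. Also $\bar T(1)\le\bar\Psi_1(1)+2\gamma$. Since $\sum_{j\le l}b(2^j)\le Cb(2^l)$, we obtain $\bar T(k)\le CH_nb(k)$ for all powers of two $k\le n$. Subadditivity and binary expansion extend this to all $k\le n$.

Thus $D_n\le CH_n$. The reversed martingale $H_n$ is a.s. bounded and has constant mean. □

**Proof of theorem 2.** We begin with the centering.

**Claim 1.** Each of A, C and D implies that, almost surely,

$$\|\bar z_n\|=O(n^{-1/2}\log^2n),\qquad T^\eta([n])=O(\sqrt n).\tag{a}$$

Each of A and C implies $P(F^2)<\infty$.

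**Proof.** We first show that $T^\xi([n])=O(\sqrt n)$ a.s. for some multiplier $\xi$. Under D this is immediate.

Under A or C, the conditional mean of $\|\sum_iM_i(z_i-\bar z_n)\|$ is $O(\sqrt n)$ a.s. Here the $M_i$ are standard normal variables in case A and the multinomial counts in case C. Given the data and one $M_i$, the sum has mean

$$M_i(z_i-\bar z_n)\quad\text{in case A},\qquad\frac n{n-1}(M_i-1)(z_i-\bar z_n)\quad\text{in case C}.$$

In case C, $E|M_i-1|\ge1/4$ for $n\ge2$. So Jensen's inequality gives $\max_{i\le n}\|z_i-\bar z_n\|=O(\sqrt n)$ in both cases. Hence $\|z_n\|=O(\sqrt n)$ a.s., and $P(F^2)<\infty$ by the Borel-Cantelli lemma. The strong law then gives $\|\bar z_n\|=O(1)$.

In case A, (2) now yields $T^g([n])=O(\sqrt n)$. In case C, the conditional mean of $\|S_m\|$ is nondecreasing and subadditive in $m$. So the conditional mean of $\|S_{N_n}\|$ is at most twice that of $\|S_n\|$, and (2) yields $T^\eta([n])=O(\sqrt n)$.

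Now apply proposition 3 and theorem 1 with $b(t)=\sqrt t$. They give the second part of (a), and also $ET^\epsilon([n])=O(\sqrt n)$. By symmetrization, $E\|\sum_{i\le n}z_i\|=O(\sqrt n)$. Doob's inequality gives

$$Pr\Big(\max_{n\le2^l}\Big\|\sum_{i\le n}z_i\Big\|>l^22^{l/2}\Big)=O(l^{-2}),$$

and the first part of (a) follows. □

Since $r_n\ge n^{-\alpha}$, (a) implies $\|\bar z_n\|=o(r_n)$.

**Claim 2.** D for one multiplier implies D for every multiplier, and implies E. Moreover A and D are equivalent.

**Proof.** Proposition 3 and theorem 1 give $\sup_nD_n^\xi<\infty$ a.s. for every multiplier $\xi$. Since $T^\xi([n])\le D_n^\xi b(n)$, the first assertion follows. Proposition 2 and claim 1 give E. The equivalence of A and D follows from (2) and claim 1. □

**Claim 3.** E implies B and C, and B implies D.

**Proof.** Taking $m=n$ in E gives C. For B write

$$\sqrt n\,\mathbb Z_n^\#=S_{N_n}+(N_n-n)P+(N_n-n)\bar z_n.$$

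Given $N_n$, replace $S_{N_n}$ by $\sqrt n\,G$. By (1.3) and (1.4) the mean cost is at most $2e^*(n)+\gamma$. The $L_1$ Berry-Esseen theorem (Esseen (1958)) provides a coupling with $E|N_n-n-\sqrt nZ|\le C$. Hence

$$\sqrt n\,W(\mathbb Z_n^\#,Z_P)\le2e^*(n)+\gamma+C\|P\|+\sqrt n\|\bar z_n\|=O(b(n))\quad\text{a.s.}$$

Next, the map $x\mapsto x-x(1)P$ has norm at most $1+\|P\|$ on every finite subclass containing $1$. It sends $\mathbb Z_n^\#$ to $\mathbb Y_n^\eta$ and $Z_P$ to $G_P$. So B implies D. □

**Claim 4.** C implies D.

**Proof.** For $\theta\le\beta\le1/2$ consider the assertion

$$T^\eta([n])=O(\max\{b(n),n^\beta\})\quad\text{a.s.}\tag{b}$$

It holds for $\beta=1/2$ by claim 1. Suppose it holds for some $\beta$. The sequence $\max\{r_n,n^{\beta-1/2}\}$ is an $\alpha$-rate. Claim 2, applied to this rate, shows that a.s. $e^*(j)=O(\max\{b(j),j^\beta\})$, uniformly in $n$ and $j\le n$.

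Take $j=\lceil n^{1-\theta}\rceil\ge\sqrt n$. By (2), (1.6), C and (a),

$$T^\eta([n])\le e(n)+6e^*(j)+\gamma\sqrt{n/j}+\sqrt n\|\bar z_n\|=O\big(b(n)+n^{(1-\theta)\beta}+n^{\theta/2}+\log^2n\big).$$

Since $b(n)\ge n^\theta$, (b) holds with $\max\{\theta,(1-\theta)\beta\}$ in place of $\beta$. After finitely many steps we reach $\beta=\theta$, which is D. □

Claims 2 to 4 prove the equivalence, and claim 1 gives $P(F^2)<\infty$.

To prove (3), choose $L$ such that the supremum in E is at most $L$ with positive probability. Fix $m$ and a finite subclass. On this subclass, the conditional law of $\mathbb X_{n,m}^\#$ converges weakly to the law of $\mathbb X_m$ as $n\to\infty$, almost surely. Lower semicontinuity of the transport distance gives $W(\mathbb X_m,G)\le Lr_m$.

Finally, suppose that one of the distances in A to D, say $W_n$, is $o(r_n)$ a.s. Choose increasing $n_j$ with

$$Pr\Big(\sup_{n\ge n_j}W_n/r_n>1/j\Big)\le2^{-j}.$$

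This produces constants $c_n\downarrow0$ with $W_n=O(c_nr_n)$ a.s. For small $\delta>0$ put $c_n'=\max_{k\le n}c_k(k/n)^\delta$. Then $c_n\le c_n'\downarrow0$, and $c_n'r_n$ is an $(\alpha+\delta)$-rate. If $\delta$ is small enough, the multipliers being compared still satisfy the moment condition. The equivalence for the rate $c_n'r_n$ proves the last assertion. □

The proof also shows that the two bootstraps approach each other at a rate strictly better than the one assumed.

**Proposition 4.** If (1.1) and statements A to E hold with $r_n=n^{-\alpha}$, $0\le\alpha<1/2$, then

$$W(\mathbb X_n^\#,\ \mathbb Z_n^\#-\mathbb Z_n^\#(1)P)=O(n^{-1/(4-4\alpha)})=o(n^{-\alpha})\quad\text{a.s.}$$

**Proof.** Use (1.6) with $j=\lceil n^{1/(2-2\alpha)}\rceil$. By E, both of its terms are $O(n^{(1-2\alpha)/(4-4\alpha)})$. Divide by $\sqrt n$, and apply (1), (2) and claim 1. □

The following example shows that every exponent in $(0,1/2)$ occurs, and that (3) does not imply C even when $F$ has all moments.

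**Example.** Let $0<\alpha<1/2$ and $\lambda_j=j^{-1-2\alpha}$. Let $X_i=(\sqrt{\lambda_j}\,u_{ij})_{j\ge1}\in l_2$, with $u_{ij}$ iid standard normal. Let $\mathcal F$ consist of $1$ and the linear functionals of norm at most one. Then $W(\mathbb X_n,G)=0$ for every $n$.

On the other hand, $\mathbb X_n^\#$ lies in a subspace $L$ of dimension at most $n$. Ky Fan's principle and the equivalence of Gaussian moments give

$$W(\mathbb X_n^\#,G)\ge E\,\mathrm{dist}(G,L)\ge c\Big(\sum_{j>n}\lambda_j\Big)^{1/2}\ge c'n^{-\alpha}.$$

For an upper bound, put $v_j=n^{-1/2}(u_{1j},\ldots,u_{nj})$, and let $o_1,\ldots,o_n$ be the Gram-Schmidt orthonormalization of $v_1,\ldots,v_n$. The coordinates of $\mathbb Y_n^g$ are $\sqrt{\lambda_j}\langle\mathbf g,v_j\rangle$, with $\mathbf g$ standard normal in $\mathbb R^n$. Take the first $n$ coordinates of $G$ to be $\sqrt{\lambda_j}\langle\mathbf g,o_j\rangle$, and draw the others independently.

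For $j\le n$, the variable $n|v_j-o_j|^2$ has the law of $\chi_{j-1}^2+(\chi_{n-j+1}-\sqrt n)^2$, with independent chi variables. By Gaussian concentration and the Borel-Cantelli lemma, almost surely for large $n$,

$$n|v_j-o_j|^2\le C(j+\log n)\quad(j\le n),\qquad|v_j|^2\le C(1+n^{-1}\log j)\quad(j>n).$$

The mean squared error of the coupling is therefore

$$\sum_{j\le n}\lambda_j|v_j-o_j|^2+\sum_{j>n}\lambda_j(1+|v_j|^2)=O(n^{-2\alpha}).$$

So D holds. By theorem 2, $W(\mathbb X_n^\#,G)$ is almost surely of exact order $n^{-\alpha}$.

**Remarks:** For tight Gaussian laws, weak convergence is the same as convergence in $W$. By the almost sure multiplier central limit theorem of Ledoux, Talagrand and Zinn (Ledoux and Talagrand (1988); (1991), theorem 10.14), the $o(1)$ form of D is thus equivalent to $\mathcal F$ being $P$-Donsker with $P(F^2)<\infty$. Under (1.1), the $o(1)$ forms of A to D are therefore equivalent to the statements in theorem 3 of Klaassen and Wellner (1992). Our Suslin assumption is somewhat stronger than their measurability condition. The assumption $1\in\mathcal F$ is used only to deduce D from B.

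Some restriction on $\alpha$ is needed. Let $\mathcal F=\{1,f\}$ with $f(X_1)$ a fair sign. The distance in A is then of order $(\mathbb P_nf)^2$. But $\mathbb X_n^\#(f)$ lives on a lattice of span $2/\sqrt n$, so the distance in C is at least $c/\sqrt n$. Thus A does not imply C for $r_n=n^{-\alpha}$ with $1/2<\alpha<1$. Theorem 2 covers bounds of the form $n^{-1/2+o(1)}$, but it does not decide whether a rate such as $n^{-1/2}\log n$ transfers exactly.

Earlier extensions of the Giné-Zinn theorem change the resampling scheme and remain qualitative. See Præstgaard and Wellner (1993) and Wellner (2001) for exchangeable weights, Van der Vaart and Wellner (1996), section 3.6, for general resample sizes, and Lin and Han (2026) for generative bootstraps.

The earlier quantitative results known to us give bounds under structural assumptions. For the empirical process these begin with Komlós, Major and Tusnády (1975); see also Berthet and Mason (2006) and Cattaneo and Yu (2024). For the bootstrap on the line see Csörgő and Mason (1989) and Horváth, Kokoszka and Steinebach (2000). For suprema over VC type classes see Chernozhukov, Chetverikov and Kato (2016). We know of no earlier equivalence of bootstrap rates for general classes.
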